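\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\G}{\mathcal G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\capa}{\operatorname{Cap}}

\title{Graph Memory Is Not Euclidean:\\ A Quasi-Polynomial Width Threshold via Random Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graph-DAM of Shi (2026) retrieves a stored graph by comparing Laplacians in operator norm. It is motivated by the claim that Euclidean associative memories miss this geometry, but the evidence concerns a single embedding, the vectorized Laplacian. We prove a worst-case form of the claim for all embeddings, and we find the width at which it stops being true. Consider memories on $n$ nodes whose pairwise distances are at least $\kappa$ times the basin radius, for any constant $\kappa>2$. Graph-DAM retrieves exponentially many such memories in one step. A dot-product memory of polynomial width can guarantee this for only $O(K+1)$ memories, where $K$ is the number of trainable bits in its query encoder. This holds for an arbitrary nonlinear encoder and for keys optimized jointly over the whole memory set. The width that is necessary and sufficient to remove the limit is $n^{\Theta(\log n)}$. The proof shows that every map from the operator-norm ball to $\R^m$ is, on a random slice, no more expressive than trigonometric polynomials of degree $O(1+\log m/\log n)$. It then uses error-correcting codes to build well-separated memories that such polynomials cannot tell apart.
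\end{abstract}

\section{Introduction}

A dense associative memory (DAM) scores each stored pattern against a query and returns a softmax average of the patterns \citep{krotov2016,demircigil2017,ramsauer2021}. When the score is an inner product, one retrieval step is an attention layer. Other scores can be used as well \citep{millidge2022}. For graph data, \citet{shi2026} recently proposed Graph-DAM, which scores a memory by the largest difference between its Dirichlet energy and that of the query. That paper proves exponential capacity for random memories. It also argues, through discussion and experiments, that a Euclidean DAM applied to the vectorized Laplacian is a poor substitute.

This comparison leaves the main issue open. In practice, attention is applied to learned features, and learned feature maps are known to improve Hopfield retrieval \citep{wu2024}. The features of a graph could include its eigenvectors, its heat kernels, or the output of a deep network. Nonlinear features do absorb some non-Euclidean geometries: retrieval in the maximum norm on edge weights needs only $O(n^2)$ of them (Remark \ref{rem:other}). We therefore ask:
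\[
\begin{gathered}
\textit{Can a Euclidean associative memory with a good enough graph embedding}\\
\textit{match the guarantees of Graph-DAM, and how wide must it be?}
\end{gathered}
\]

We show that it must have width $n^{\Theta(\log n)}$, and that at polynomial width its guaranteed capacity collapses. The lower bound assumes nothing about continuity, margins, temperature or computational cost. It holds however large the constant ratio between separation and basin radius is. Our contributions are the following.

\begin{itemize}
\item We prove an exponential gap in guaranteed capacity. A Euclidean DAM of polynomial width whose encoder has $K$ trainable bits fails on some well-separated family of $O(K+1)$ graphs, whatever keys are chosen (Theorem \ref{thm:main}). Graph-DAM retrieves every such family, up to exponential size.
\item We locate the threshold. No fixed encoder of width $n^{c\log n}$ stores all well-separated families, while an explicit encoder of width $n^{C\log n}$ does (Theorems \ref{thm:main} and \ref{thm:upper}).
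\item We give a reduction from arbitrary encoders to low-degree trigonometric polynomials (Theorem \ref{thm:slice}), and we construct distant cubes that low-degree scores cannot classify (Theorem \ref{thm:cubes}).
\end{itemize}

\textbf{Notations.} We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|_{\op}$ is the operator norm. For $\alpha\in\mathbb Z^M$, let $|\alpha|=\sum_j|\alpha_j|$. A trigonometric polynomial of degree at most $d$ on $\R^M$ is a linear combination of the functions $e^{\ii\langle\alpha,\theta\rangle}$ with $|\alpha|\le d$. The total variation norm of a signed measure is normalized so that a probability measure has norm one.

\section{Spectral and Euclidean Memories on Graphs}

\subsection{Retrieval by Dirichlet energy}

Let $\G$ be the set of undirected graphs on $[n]$ with edge weights in $[0,1]$. A graph $G$ with Laplacian $L_G$ has Dirichlet energy $\mathcal E_G(f)=f^\top L_Gf$. Following \citet{shi2026}, we use the metric
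\[
d_n(G,G')=n^{-1/2}\sup_{\|f\|=1}|\mathcal E_G(f)-\mathcal E_{G'}(f)|=n^{-1/2}\|L_G-L_{G'}\|_{\op}.
\]
Given memories $G_1,\dots,G_N$ with Laplacians $L_i$, the basin of $G_i$ is $B_i(r)=\{Q\in\G:d_n(Q,G_i)<r\}$. At inverse temperature $\beta$, Graph-DAM maps a query $Q$ to
\begin{equation}\label{eq:gdam}
\mathcal T(Q)=\sum_i w_i(Q)L_i,\qquad w_i(Q)\propto\exp\{-\beta n\,d_n(Q,G_i)^2\},
\end{equation}
where the weights sum to one.

\subsection{Euclidean embedding}

An \emph{encoder of width $m$} is any map $\phi:\G\to\R^m$. A Euclidean DAM with this encoder has one key $\xi_i\in\R^m$ for each memory, and it replaces the weights in \eqref{eq:gdam} by
\begin{equation}\label{eq:edam}
w_i(Q)\propto\exp\{\beta\langle\xi_i,\phi(Q)\rangle\}.
\end{equation}
The baseline of \citet{shi2026} is the case $\phi(Q)=\operatorname{vec}(L_Q)$, $\xi_i=\operatorname{vec}(L_i)$. Biases and the scores $-\|\xi_i-\phi(Q)\|^2$ are included at the cost of one more coordinate.

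We let every key depend on the entire memory set, so any rule for learning keys is covered. We also let the encoder be trained. An \emph{architecture of width $m$ with $K$ bits} is a set $\Phi$ of at most $2^K$ encoders of width $m$, one of which is selected after the memories are known. A neural network whose trainable parameters occupy $K$ bits is an example. The case $K=0$ is a fixed encoder of unlimited complexity.

\section{Storage and Retrieval Guarantees}

\subsection{Storage Capacity}

We ask only that the correct memory receive the largest weight.

\begin{Definition}[Guaranteed capacity]\label{def:cap}
A map $\phi$ into $\R^m$ \emph{classifies} subsets $Z_1,\dots,Z_N$ of its domain if there are $\xi_1,\dots,\xi_N\in\R^m$ with
\begin{equation}\label{eq:classify}
\langle\xi_i-\xi_{i'},\phi(Y)\rangle>0\qquad\text{for all }i\ne i'\text{ and }Y\in Z_i.
\end{equation}
Fix $r>0$ and $\kappa>2$. A family $G_1,\dots,G_N$ is \emph{separated} if $d_n(G_i,G_{i'})\ge\kappa r$ for $i\ne i'$. An architecture $\Phi$ \emph{stores} the family if some $\phi\in\Phi$ classifies $B_1(r),\dots,B_N(r)$. The \emph{guaranteed capacity} $\capa(\Phi)$ is the supremum of the $N$ such that $\Phi$ stores every separated family of at most $N$ graphs.
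\end{Definition}

The analysis of \citet{shi2026} uses separation with $\kappa=4$ and $r=1/(4\sqrt{24})$.

\begin{Theorem}[Capacity of Euclidean graph memories]\label{thm:main}
For every $\kappa>2$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $0<r\le n^{1/7}$ and $1\le a\le c\log n$, and let $0\le K\le\exp(n^{1/4})$ be an integer. Every architecture $\Phi$ of width at most $n^a$ with $K$ bits satisfies
\[
\capa(\Phi)<(K+3)\exp\{(2a)^C\}.
\]
More precisely, there is a random family of at most this many graphs, whose law does not depend on $\Phi$, which with probability at least $3/4$ is separated and is not stored by $\Phi$.
\end{Theorem}

\begin{Remark}
For constant $a$ the bound is $O(K+1)$, with no dependence on $n$. In particular, a fixed encoder of polynomial width fails on a bounded number of memories. Since the law of the family does not depend on $\Phi$, the result also applies to randomly initialized architectures and to random features.

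The factor $K$ is necessary, up to a polynomial in $n$. For constant $r$, an encoder with $O(Nn^2\log n)$ bits can hold rounded copies of all the memories, find the nearest one itself, and output a vertex of a regular $N$-gon in $\R^2$.
\end{Remark}

\begin{Remark}[Unweighted graphs]
The capacity bound also holds when memories and queries are simple graphs, provided $C\sqrt{\log n}\le r\le n^{1/7}$. Independent rounding of the edges and the matrix Bernstein inequality \citep{tropp2012} show that every $G\in\G$ is within $d_n$-distance $O(\sqrt{\log n})\le r/4$ of a simple graph $\operatorname{rd}(G)$. Apply the theorem with parameters $r/2$ and $4\kappa$ to the encoders $\phi\circ\operatorname{rd}$, and round the resulting memories.
\end{Remark}

\subsection{Retrieval Guarantees}

The first part of the next theorem is the weight estimate of \citet{shi2026}, stated for an arbitrary separated family. The second part shows that the range of widths in Theorem \ref{thm:main} is optimal up to the constant $c$.

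\begin{Theorem}[Retrieval of separated families]\label{thm:upper}
Let $G_1,\dots,G_N$ be separated.
\begin{enumerate}
\item For $Q\in B_i(r)$, Graph-DAM gives $G_i$ the largest weight, and
\[
1-w_i(Q)\le N\exp\{-\beta\kappa(\kappa-2)r^2n\}.
\]
\item Let $s$ be a positive integer, and let $\phi_s$ list the monomials of degree at most $2s$ in the edge weights. Its width is at most $n^{4s}$. If $(\kappa-1)^{2s}\ge2\min\{n,N\}$, then $\phi_s$ stores the family. The keys can be chosen so that $w_i(Q)\to1$ uniformly on $B_i(r)$ as $\beta\to\infty$.
\end{enumerate}
\end{Theorem}

For constant $r$ and $\beta$, Graph-DAM therefore retrieves every separated family of up to $e^{\Omega(n)}$ graphs with exponentially small one-step error. For the best fixed encoder of width $n^a$, the two theorems give
\[
\Big\lfloor\tfrac12(\kappa-1)^{2\lfloor a/4\rfloor}\Big\rfloor\le\capa<3\exp\{(2a)^C\}\quad(1\le a\le c\log n),
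\qquad \capa=\infty\quad(a\ge C\log n),
\]
after enlarging $C$ if necessary. Thus \emph{the least width of an encoder that stores all separated families is $n^{\Theta(\log n)}$}.

\begin{Remark}[Other graph metrics]\label{rem:other}
If $d_n$ is replaced by the Frobenius distance, affine features store all separated families. If it is replaced by the largest difference of edge weights, one can use the scores $-\sum_{u<v}\cosh(\lambda(W^Q_{uv}-W^{G_i}_{uv}))$ with $\lambda$ large, where $W^G$ is the weight matrix of $G$. These need only the $n(n-1)$ features $\exp(\pm\lambda W^Q_{uv})$. So a metric can be far from Euclidean and still need only polynomial width.
\end{Remark}

\begin{Remark}[Sign rank]
Consider the partial sign matrix indexed by $(Q,G)$ that is positive when $d_n(Q,G)<r$ and negative when $d_n(Q,G)>(\kappa-1)r$. A matrix of rank $m$ with these signs gives an encoder of width $m$ that stores all separated families. Together with the trace score in the proof of Theorem \ref{thm:upper}, this shows that distinguishing spectral distances within any constant factor has sign rank $n^{\Theta(\log n)}$.
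\end{Remark}

\subsection{Structural Guarantees}\label{sec:structure}

Theorem \ref{thm:main} follows from two statements that do not mention graphs. Say that sets $Z_1,\dots,Z_N\subset\R^M$ are \emph{classified in degree $d$} if there are real trigonometric polynomials $f_1,\dots,f_N$ of degree at most $d$ with $f_i>f_{i'}$ on $Z_i$ for all $i\ne i'$.

Let $1\le M<b$ be integers and put $p=b^2$. Split $\R^p$ into $b$ consecutive coordinate blocks of dimension $b$. In each of the first $M$ blocks, choose an independent uniformly random oriented two-dimensional subspace, and let $P_j$ be the orthogonal projection onto the $j$th one. For $\theta\in\R^M$, let $O_\theta$ rotate the $j$th plane by the angle $\theta_j$ and fix the orthogonal complement of all the planes. Independently, let $X\in\R^{p\times p}$ have i.i.d.\ $\mathcal N(0,1/p)$ entries. The \emph{random slice} is the map
\[
\theta\longmapsto X_\theta=O_\theta X.
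\]

\begin{Theorem}[Encoders have low degree on a random slice]\label{thm:slice}
For every $\eta\in(0,1/10]$ there are $c_0,b_0>0$ with the following property. Let $b\ge b_0$, $M\le b^{1/20}$, $1\le d\le b^{1/4}$ and $m\le b^{c_0d}$ be positive integers. Let $\phi$ be any map from $\{Y\in\R^{p\times p}:\|Y\|_{\op}\le4\}$ to $\R^m$. On an event of probability at least $1/2$, we have $\|X\|_{\op}\le3$, and the following holds for all $N\ge2$ and all $\theta^1,\dots,\theta^N\in\R^M$ simultaneously.

If $\phi$ classifies the closed operator-norm balls of radius $5\eta$ around $X_{\theta^1},\dots,X_{\theta^N}$, then the cubes $\theta^i+[-\eta,\eta]^M$ are classified in degree $d$.
\end{Theorem}

Rotating one plane by $\pi$ moves $X$ a constant distance in operator norm, but it changes only two of the $b$ row directions in a block. An encoder does not know which plane was chosen, so its smoothed response has rapidly decaying Fourier coefficients in $\theta$. Keys could still try to amplify the small coefficients. To exclude this, we show that after normalization, any key difference that is positive throughout a ball has average margin at least an inverse polynomial in $m$.

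\begin{Theorem}[Distant cubes that need high degree]\label{thm:cubes}
For every $\eta\in(0,1/10]$ there is $C_1$ such that, for every integer $d\ge1$, there are $M\le e^{C_1d}$, $2\le N_0\le\exp\{(2d)^{C_1}\}$ and $\theta^1,\dots,\theta^{N_0}\in[0,\pi]^M$ with these properties.
\begin{enumerate}
\item For $i\ne i'$ there is $j\in[M]$ with $\{\theta^i_j,\theta^{i'}_j\}=\{0,\pi\}$.
\item The cubes $\theta^i+[-\eta,\eta]^M$ are not classified in degree $d$.
\end{enumerate}
\end{Theorem}

Any two of these cubes are distinguished by a single coordinate. What fails is the assembly of the pairwise tests into one score per cube.

\section{Conclusion and Limitations}

Retrieval by Dirichlet energy has a guarantee that no Euclidean DAM of polynomial width and polynomial description length can reproduce. A Euclidean memory must either have width $n^{\Omega(\log n)}$ or use an encoder whose description grows with the number of memories.

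The result concerns worst-case families and all queries in their basins. It does not predict accuracy for independent random memories or random corruptions. It treats the format \eqref{eq:edam}, with one key per memory and one retrieval step. It does not cover several heads, several keys per memory, or the correction of a wrong first step by later ones. We have not optimized the constants, and the dependence of the threshold on $\kappa$ remains open.

\appendix

\section{Related Work}

\paragraph{Similarity functions in associative memories.}
Exponential capacity for inner-product scores is proved by \citet{demircigil2017} and \citet{ramsauer2021}. \citet{millidge2022} treat the similarity function as a design choice, and \citet{wu2024} learn a feature map before applying the inner product. The metric, the basins and the retrieval rule studied here are those of \citet{shi2026}, who proves no lower bound for Euclidean memories.

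\paragraph{Dimension lower bounds for embeddings.}
\citet{forster2002} bounds sign rank by putting unit vectors in isotropic position. We use this normalization, which also appears in \citet{tyler1987}. \citet{razborov2010} combine it with the pattern matrix method and smooth dual polynomials, and \citet{bun2019} prove a quasi-polynomial bound in this way for an intersection of two majority-type functions. These works are the closest precedents for reducing dimension to polynomial degree. Theorem \ref{thm:slice} needs no smooth dual polynomial, applies at every constant ratio of distances, and lets the keys depend on the instance. In retrieval, \citet{weller2025} relate embedding dimension to sign rank, and \citet{jayaram2026} prove approximate-rank bounds for maximum inner product similarity. We know of no earlier superpolynomial bound for constant-factor comparisons in operator norm.

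\paragraph{Sketching and searching in matrix norms.}
Hiding a low-rank change in a Gaussian matrix is a standard way to prove lower bounds for linear sketches \citep{li2016}. Those bounds cannot exceed the number of matrix entries. \citet{andoni2018} and \citet{kush2021} study near neighbor search in Schatten norms using data-dependent trees, which is a different model from \eqref{eq:edam}.

\paragraph{Relation to other techniques.}
Our margin estimate resembles the reverse hypercontractive inequality of \citet{borell1982}, but it has to hold for all keys at once. We obtain it by analytic continuation in the noise parameter, a device used in population recovery by \citet{moitra2013}. The memories of Theorem \ref{thm:cubes} are indexed by a Cayley graph built from low-degree polynomials, in the spirit of the short code of \citet{barak2015}. Its short cycles come from the random self-reducibility of polynomials \citep{beaver1990}.

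\section{Proofs}

We use twice the standard bound $\mathbb P(\|X\|_{\op}>3)\le e^{-p/2}$ for a $p\times p$ matrix with i.i.d.\ $\mathcal N(0,1/p)$ entries \citep[Theorem II.13]{davidson2001}. The proof of Theorem \ref{thm:main} relies on Theorems \ref{thm:slice} and \ref{thm:cubes}, whose proofs are independent of it and of each other.

\subsection{Proof of The Capacity Bound (Theorem \ref{thm:main})}

\begin{proof}
Set $\eta=1/(6\kappa)$, $b=\lfloor n^{1/6}\rfloor$ and $p=b^2$. Take $c_0$ from Theorem \ref{thm:slice} and let $d=\lceil7a/c_0\rceil$. For large $n$ we have $n^a\le b^{7a}\le b^{c_0d}$. Take $M$, $N_0$ and $\theta^1,\dots,\theta^{N_0}$ from Theorem \ref{thm:cubes}. If $c$ is small enough, then $M\le b^{1/20}$ and $d\le b^{1/4}$. If $C$ is large enough, then $N_0\le\exp\{(2a)^C\}$.

\paragraph{1. Matrices as graphs.}
Let $g=\lfloor n/(4p)\rfloor$, and let $z\in\R^{2g}$ have entries $\pm(2g)^{-1/2}$ summing to zero. For $Y\in\R^{p\times p}$, let $S(Y)$ be the matrix
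\[
\begin{pmatrix}0&Y\otimes zz^\top\\ Y^\top\otimes zz^\top&0\end{pmatrix},
\]
padded with zeros to size $n$. It is symmetric, has zero diagonal and zero row sums, and has operator norm $\|Y\|_{\op}$. Its entries are at most $\|Y\|_{\op}/(2g)$ in absolute value. Let $G(Y)$ have weight matrix
\[
\tfrac12(\mathbf 1\mathbf 1^\top-I)+\kappa r\sqrt n\,S(Y).
\]
For large $n$ we have $g\ge n^{2/3}/5$, so $r\sqrt n/g\le5n^{-1/42}$. Hence $G(Y)\in\G$ whenever $\|Y\|_{\op}\le4$. All these graphs have the same degrees, and therefore
\begin{equation}\label{eq:iso}
d_n(G(Y),G(Y'))=\kappa r\,\|Y-Y'\|_{\op}.
\end{equation}

\paragraph{2. The family is separated.}
Draw $K+3$ independent random slices. From each one take the $N_0$ memories $G(X_{\theta^i})$. Consider the following conditions:
\begin{itemize}
\item in every slice, $\|X\|_{\op}\le3$ and $\|P_jX\|_{\op}\ge1/2$ for all $j\in[M]$;
\item the last rows of the matrices $X$ of any two slices are at distance at least $1$.
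\end{itemize}
For a unit vector $u$ independent of $X$, the variable $p\|u^\top X\|^2$ is chi-squared with $p$ degrees of freedom. So is $p/2$ times the squared distance between two last rows. By a union bound, the conditions fail with probability at most $(K+3)^2Me^{-\Omega(p)}=o(1)$. If they fail, we let the family be empty.

Suppose they hold. If $\{\theta^i_j,\theta^{i'}_j\}=\{0,\pi\}$, then $P_j(X_{\theta^i}-X_{\theta^{i'}})=\pm2P_jX$. So matrices from the same slice are at operator distance at least $1$. The same is true across slices, because $O_\theta$ does not change the last row. By \eqref{eq:iso}, the family is separated.

\paragraph{3. The family is not stored.}
Fix $\phi\in\Phi$ and apply Theorem \ref{thm:slice} to $Y\mapsto\phi(G(Y))$. The probability that its event occurs in none of the slices is at most $2^{-(K+3)}$. So with probability at least $7/8$, every $\phi\in\Phi$ has a slice in which its event occurs.

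Suppose that, in addition, the conditions of Step 2 hold and some $\phi\in\Phi$ classifies all the basins. Then it classifies the basins belonging to that slice. Since $5\eta<1/\kappa$, these basins contain the images under $G$ of the closed balls of radius $5\eta$ around the $X_{\theta^i}$. By Theorem \ref{thm:slice}, the cubes $\theta^i+[-\eta,\eta]^M$ are classified in degree $d$. This contradicts Theorem \ref{thm:cubes}. The family is thus separated and not stored with probability at least $7/8-o(1)\ge3/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $Q\in B_i(r)$ and $i'\ne i$. Then $d_n(Q,G_{i'})>(\kappa-1)r$, so
\[
d_n(Q,G_{i'})^2-d_n(Q,G_i)^2>\kappa(\kappa-2)r^2 .
\]
Summing the ratios $w_{i'}(Q)/w_i(Q)$ proves the first part.

The width of $\phi_s$ is at most $(\binom n2+1)^{2s}\le n^{4s}$. Let $R=r\sqrt n$. For $i\ne i'$, let $f_{ii'}=f_{i'i}$ be a unit vector with $|f_{ii'}^\top(L_i-L_{i'})f_{ii'}|\ge\kappa R$. Define
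\[
S_i(Q)=\begin{cases}
\tr\big[(L_Q-L_i)^{2s}\big],&N\ge n,\\[2pt]
\sum_{i'\ne i}\big(f_{ii'}^\top(L_Q-L_i)f_{ii'}\big)^{2s},&N<n.
\end{cases}
\]
In both cases, $Q\in B_i(r)$ and $i'\ne i$ imply
\[
S_i(Q)\le\min\{n,N\}R^{2s},\qquad S_{i'}(Q)\ge(\kappa-1)^{2s}R^{2s}\ge2\min\{n,N\}R^{2s}.
\]
Each $S_i$ is a polynomial of degree at most $2s$ in the weights of $Q$, so $-S_i=\langle\xi_i,\phi_s\rangle$ for some $\xi_i$. These keys satisfy \eqref{eq:classify} with margin at least $R^{2s}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slice}}

The argument has three parts.
\begin{itemize}
\item On a random slice, a smoothed function has rapidly decaying Fourier coefficients.
\item The encoder can be replaced by one whose values are isotropic unit vectors.
\item Isotropy forces a local margin larger than the error made by discarding frequencies above $d$.
\end{itemize}

Let $\gamma$ be the law of $X$, and let $X'$ be an independent copy. For $F\in L^2(\gamma)$ with values in a Euclidean space, write $F=\sum_{k\ge0}F_k$ for its Hermite expansion. By Mehler's formula, for $0\le\rho<1$,
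\begin{equation}\label{eq:mehler}
\mathsf U_\rho F(x):=\E F\big(\rho x+\sqrt{1-\rho^2}\,X'\big)=\sum_k\rho^kF_k(x).
\end{equation}
This holds at every $x$, because the law of $\rho x+\sqrt{1-\rho^2}X'$ has a density in $L^2(\gamma)$. Since $F_k$ is a polynomial, there is a finite expansion
\[
F_k(O_\theta x)=\sum_{\alpha\in\mathbb Z^M}F_{k,\alpha}(x)e^{\ii\langle\alpha,\theta\rangle},
\]
whose coefficients depend on the random planes.

\begin{Lemma}[Fourier decay]\label{lem:decay}
Fix $\sigma\in(0,1)$, and put $t=1-\sigma$ and $\Lambda=b^{1/20}$. If $b$ is large enough in terms of $\sigma$, $M\le b^{1/20}$ and $d\le b^{1/4}$, then
\[
\E\sum_{k,\alpha}t^k\Lambda^{\min\{|\alpha|,d\}}\|F_{k,\alpha}(X)\|\le e\,\sigma^{-1/2}\|F\|_{L^2(\gamma)}.
\]
\end{Lemma}

\begin{proof}
First consider complex $L^2$ functions of a single $b\times p$ row block. Let $P$ be the projection onto its random plane. For $\ell\in\mathbb Z$, let $\Pi_\ell$ be the orthogonal projection onto the functions that are multiplied by $e^{\ii\ell\vartheta}$ when the plane is rotated by $\vartheta$. It commutes with $\mathsf U_t$. Put $\tau_\ell^2=\|\E\,\mathsf U_t\Pi_\ell\|_{\op}$. Then $\tau_0\le1$ and $\tau_{-\ell}=\tau_\ell$.

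Let $\ell\ge1$. The $k$th Hermite space is isometric to the symmetric tensors in $(\mathbb C^b\otimes\mathbb C^p)^{\otimes k}$, and a rotation acts on each factor $\mathbb C^b$ separately \citep[Chapter 4]{janson1997}. Choose an orthonormal basis of $\mathbb C^b$ consisting of two eigenvectors in the plane, with eigenvalues $e^{\pm\ii\vartheta}$, and of vectors orthogonal to the plane. A product basis tensor of frequency $\ell$ has at least $\ell$ factors in the plane. Hence, as quadratic forms on the $k$th Hermite space,
\[
\Pi_\ell\preceq\sum_{J\subset[k],\,|J|=\ell}P^J,
\]
where $P^J$ applies $P$ in the factors indexed by $J$ and the identity elsewhere. In particular $\Pi_\ell$ vanishes for $k<\ell$, which gives $\tau_\ell^2\le t^\ell$.

Independent uniform unit vectors $u,u'\in\R^b$ satisfy $\E\langle u,u'\rangle^{2\ell}\le(2\ell/b)^\ell$. If $P'$ is an independent copy of $P$, then $\tr(PP')$ is a sum of four variables distributed as $\langle u,u'\rangle^2$. Bounding the operator norm by the Frobenius norm, we get
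\[
\|\E P^{\otimes\ell}\|_{\op}^2\le\E(\tr PP')^\ell\le(8\ell/b)^\ell .
\]
Also $t^k\binom k\ell\le\sigma^{-\ell}$, since $\binom k\ell\sigma^\ell t^{k-\ell}\le1$. Thus $\tau_\ell^2\le\sigma^{-\ell}(8\ell/b)^{\ell/2}$. For $\ell\le\sqrt b$ this gives $\tau_\ell\le(\sqrt{3/\sigma}\,b^{-1/8})^\ell$. For larger $\ell$ we use $\tau_\ell\le t^{\ell/2}$. It follows that, for large $b$,
\begin{equation}\label{eq:tau}
\sum_{\ell\ne0}\Lambda^{\min\{|\ell|,d\}}\tau_\ell
=O_\sigma\big(b^{-3/40}+\Lambda^dt^{\sqrt b/2}\big)\le\frac1M .
\end{equation}

Now return to the full matrix. The function $F_{k,\alpha}$ is obtained from $F_k$ by applying $\Pi_{\alpha_j}$ in block $j$, for each $j\in[M]$. The planes are independent of each other and of $X$, and $\mathsf U_t$ is a tensor product over the blocks. Therefore
\[
\E\sum_kt^k\|F_{k,\alpha}(X)\|^2\le\|F\|_{L^2(\gamma)}^2\prod_{j=1}^M\tau_{\alpha_j}^2 .
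\]
By the Cauchy--Schwarz inequality and $\sum_kt^k=1/\sigma$,
\[
\E\sum_kt^k\|F_{k,\alpha}(X)\|\le\sigma^{-1/2}\|F\|_{L^2(\gamma)}\prod_j\tau_{\alpha_j}.
\]
Multiply by $\Lambda^{\min\{|\alpha|,d\}}\le\prod_j\Lambda^{\min\{|\alpha_j|,d\}}$ and sum over $\alpha$. By \eqref{eq:tau}, the sum of the products is at most $(1+1/M)^M\le e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slice}]
Set $\sigma=\eta^2/100$, $t=1-\sigma$ and $\mathcal I=[1-3\sigma,1-2\sigma]$.

\paragraph{1. Isotropic features.}
Let $\mathcal Z$ be a finite $\eta$-net of the domain of $\phi$ in operator norm. For $Y\in\R^{p\times p}$, let $z(Y)$ be a nearest point of $\mathcal Z$, with ties broken in a fixed order. There are finitely many tuples of disjoint nonempty subsets of $\mathcal Z$. For each such tuple that $\phi$ classifies, fix one system of keys. Choose $\delta>0$ so small that all the resulting inequalities \eqref{eq:classify} survive when the values of $\phi$ are moved by at most $\delta$.

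Since $\gamma$ has no atoms, there is a Borel map $\zeta$ into the unit ball of $\R^m$ such that $\zeta(X)$ is uniform in that ball and independent of $z(X)$. Put
\[
w(Y)=\phi(z(Y))+\delta\zeta(Y).
\]
Then $w(X)$ has a bounded density with compact support, so $\inf_{\|u\|=1}\E\log|\langle u,w(X)\rangle|>-\infty$. Taking $u$ to be a top right singular vector of a matrix $T$ shows that
\[
\E\log\|Tw(X)\|\ge\log\|T\|_{\op}-C_w
\]
for a finite constant $C_w$. The left side therefore attains its minimum over $T\in\mathrm{SL}_m(\R)$. Fix a minimizer and let $v=Tw/\|Tw\|$, with an arbitrary unit value where $w=0$. Differentiating along $e^{\epsilon H}T$ gives $\E\,v^\top Hv=0$ for every traceless $H$. Hence
\begin{equation}\label{eq:isotropy}
\|v\|=1,\qquad \E\,v(X)v(X)^\top=I/m .
\end{equation}
None of these choices depends on the slice.

\paragraph{2. The event and the polynomial map.}
Apply Lemma \ref{lem:decay} to $F=(v,vv^\top)$, which has norm $\sqrt2$. Let $A=4e\sqrt{2/\sigma}$. By Markov's inequality, with probability at least $3/4-e^{-p/2}\ge1/2$,
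\begin{equation}\label{eq:event}
\|X\|_{\op}\le3,\qquad\sum_{k,\alpha}t^k\Lambda^{\min\{|\alpha|,d\}}\|F_{k,\alpha}(X)\|\le A .
\end{equation}
Fix a slice satisfying \eqref{eq:event}. From now on, expectations are over $X'$ and an independent $\rho$ uniform on $\mathcal I$. Define
\[
Y_\theta=\rho X_\theta+\sqrt{1-\rho^2}\,X',\qquad
\tilde v(\theta)=\sum_k(\E\rho^k)\sum_{|\alpha|\le d}v_{k,\alpha}(X)e^{\ii\langle\alpha,\theta\rangle}.
\]
The coordinates of $\tilde v$ are real trigonometric polynomials of degree at most $d$. By \eqref{eq:mehler} and \eqref{eq:event},
\begin{equation}\label{eq:approx}
\|\E\,v(Y_\theta)-\tilde v(\theta)\|\le A\Lambda^{-d}\qquad\text{for every }\theta .
\end{equation}

\paragraph{3. A local margin.}
We claim that there is $\omega\in(0,1)$, depending only on $\eta$, such that
\begin{equation}\label{eq:margin}
\E\langle u,v(Y_\theta)\rangle^2\ge(Am)^{-2/\omega}\qquad\text{for every $\theta$ and every unit }u\in\R^m .
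\end{equation}
Consider the power series
\[
\psi(y)=\sum_ky^k\,u^\top(vv^\top)_k(X_\theta)\,u .
\]
By \eqref{eq:event}, it is holomorphic and bounded by $A$ on the disc $|y|<t$. By \eqref{eq:isotropy}, $\psi(0)=1/m$. By \eqref{eq:mehler}, $\psi$ is nonnegative on $\mathcal I$, and its average over $\mathcal I$ is the left side of \eqref{eq:margin}.

Let $\psi^*=\max_{\mathcal I}\psi$. Let $\omega>0$ be the harmonic measure of the slit $\mathcal I$, seen from $0$, in the domain $\{|y|<t\}\setminus\mathcal I$. The two-constants theorem \citep[Theorem 4.3.7]{ransford1995}, which is the maximum principle for $\log|\psi|$ on this domain, gives
\[
|\psi(0)|\le(\psi^*)^\omega A^{1-\omega}.
\]
So $\psi^*\ge A(Am)^{-1/\omega}$. Cauchy's estimate gives $|\psi'|\le A/\sigma$ on $\mathcal I$. Hence $\psi\ge\psi^*/2$ on a subinterval of $\mathcal I$ of length $\sigma\psi^*/(2A)$. The average of $\psi$ over $\mathcal I$ is then at least $(\psi^*)^2/(4A)$. Since $A\ge4$, this proves \eqref{eq:margin}.

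\paragraph{4. Transfer of the keys.}
Suppose $\phi$ classifies the closed balls of radius $5\eta$ around the $X_{\theta^i}$. Their intersections $Z_i$ with $\mathcal Z$ are nonempty, disjoint, and classified by $\phi$. Let $\xi_i$ be the keys fixed for this tuple in Step 1, and put $\xi_i'=T^{-\top}\xi_i$. For $i\ne i'$, let $u$ be the unit vector in the direction of $\xi_i'-\xi'_{i'}$. By the choice of $\delta$,
\[
\langle u,v(Y)\rangle>0\qquad\text{whenever }z(Y)\in Z_i .
\]

Let $\theta\in\theta^i+[-\eta,\eta]^M$. Then $\|X_\theta-X_{\theta^i}\|_{\op}\le3\eta$. If $\|X'\|_{\op}\le3$, then
\[
\|Y_\theta-X_\theta\|_{\op}\le9\sigma+3\sqrt{6\sigma}\le\eta .
\]
In that case $\|Y_\theta\|_{\op}\le4$, so $z(Y_\theta)$ is within $\eta$ of $Y_\theta$ and lies in $Z_i$. Consequently $\langle u,v(Y_\theta)\rangle\ge\langle u,v(Y_\theta)\rangle^2$. In the remaining case, which has probability at most $e^{-p/2}$, this inequality fails by at most $2$. Using \eqref{eq:approx} and \eqref{eq:margin}, we get
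\[
\langle u,\tilde v(\theta)\rangle\ge(Am)^{-2/\omega}-2e^{-p/2}-Ab^{-d/20}.
\]
Set $c_0=\omega/80$. For $m\le b^{c_0d}$, $1\le d\le b^{1/4}$ and large $b$, the right side is at least
\[
A^{-2/\omega}b^{-d/40}-(A+2)b^{-d/20}>0 .
\]
So the polynomials $f_i=\langle\xi'_i,\tilde v\rangle$ classify the cubes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cubes}}

The argument has two parts.
\begin{itemize}
\item We build a single coordinate on a small Cayley graph. It separates two prescribed vertices, and it carries probability measures whose moments balance at every vertex.
\item We combine many such coordinates so that all memories are separated and the balance persists for every test that involves at most $d$ coordinates.
\end{itemize}

Put $h=\lceil\pi/\eta\rceil$ and $k=2h$. Let
\[
\ell=C_2d,\qquad q=2^\ell,\qquad M=q^{2k+3},\qquad D=(2k+4)d\ell+2 .
\]
We choose the integer $C_2=C_2(\eta)$ so large that, for all $d\ge1$,
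\begin{equation}\label{eq:q}
q-1\ge2^{k+2}(2\pi e/\eta)^{2d},\qquad 2^{-k}q\ge2(D+1)^k+2 .
\end{equation}
The second condition can be met because $D$ is bounded by a polynomial in $\ell$.

Let $U=\FF_q^{k+1}$ and $s(x)=(1,x,\dots,x^k)\in U$ for $x\in\FF_q$. Consider the graph on $U$ with an edge $\{u,u+s(x)\}$ labelled $x$ for every $u$ and $x$. We use two properties of $s$.
\begin{itemize}
\item[(a)] Any $k+1$ distinct vectors $s(x)$ are linearly independent, by the Vandermonde determinant.
\item[(b)] Every bit of $s(x)$ is a polynomial over $\FF_2$ of degree at most $k$ in the bits of $x$. In particular, $s$ sums to zero over every affine $\FF_2$-subspace of dimension $k+1$.
\end{itemize}

\begin{Lemma}[One balanced coordinate]\label{lem:coord}
For distinct $u_0,u_1\in U$, there is a function $g:U\to[0,\pi]$ with $g(u_0)=0$ and $g(u_1)=\pi$, and there are probability measures $\mu_{u,x}$ on $g(u)+[-\eta,\eta]$, for $u\in U$ and $x\in\FF_q$, such that
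\begin{equation}\label{eq:balance}
\sum_{x\in\FF_q}\int f\,d\mu_{u,x}=\sum_{x\in\FF_q}\int f\,d\mu_{u+s(x),x}
\end{equation}
for all $u\in U$ and all trigonometric polynomials $f$ on $\R$ of degree at most $d$.
\end{Lemma}

\begin{proof}
\emph{The function.} By (a), the nonzero vector $u_0+u_1$ has at most one representation as a sum of fewer than $h$ distinct vectors $s(x)$. If there is one, let $x_0$ be a label occurring in it. Otherwise let $x_0$ be arbitrary. Call the edges labelled $x_0$ \emph{long}, and the others \emph{short}. Let $\operatorname{dist}$ be the graph distance using short edges only. Repeated labels cancel in characteristic two, so $\operatorname{dist}(u_0,u_1)\ge h$. Define
\[
g(u)=\frac\pi h\min\{h,\operatorname{dist}(u_0,u)\}.
\]
Along a short edge, $g$ changes by at most $\eta$. The intervals $g(u)+[-\eta,\eta]$ at its two ends therefore share an interval of length $\eta$.

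\emph{A circulation.} On long edges, put $\mu_{u,x_0}=\delta_{g(u)}$, the point mass at $g(u)$. We cancel the resulting imbalance along short edges. Fix an $\FF_2$-subspace $H\subset\FF_q$ of dimension $k+1$, and order it with $0$ first.

For every long edge, choose one of its endpoints $u$. For every $\lambda\in\FF_q\setminus\{0\}$, take the walk from $u$ whose successive labels are $x_0+\lambda z$ for $z\in H$. By (b) it is closed, and only its first edge is long. Send the signed measure
\[
\frac{\delta_{g(u)}-\delta_{g(u+s(x_0))}}{q-1}
\]
around this walk. For any $u$ and $x$, let $\nu_{u,x}$ be the net measure that all these walks send from $u$ to $u+s(x)$. Each $\nu_{u,x}$ has total mass zero, and
\begin{equation}\label{eq:flow}
\nu_{u+s(x),x}=-\nu_{u,x},\qquad\sum_x\nu_{u,x}=0,\qquad\nu_{u,x_0}=\mu_{u,x_0}-\mu_{u+s(x_0),x_0}.
\end{equation}
A given short edge with label $x$ can be the step indexed by $z\ne0$ only if $\lambda=(x+x_0)/z$, and then only for two starting vertices. So $\nu_{u,x}$ has total variation at most $2^{k+3}/(q-1)$ for $x\ne x_0$.

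\emph{Moving the circulation into the intervals.} Fix a short edge $\{u,u+s(x)\}$. Take points $t_0,\dots,t_{2d}$ with spacing $\eta/(2d)$ in the shared interval. Trigonometric interpolation gives, for $f$ of degree at most $d$,
\[
f(\vartheta)=\sum_{i=0}^{2d}f(t_i)\prod_{i'\ne i}\frac{\sin((\vartheta-t_{i'})/2)}{\sin((t_i-t_{i'})/2)} .
\]
Since $|\sin(y/2)|\ge|y|/\pi$ for $|y|\le\pi$, the absolute values of the products sum to at most
\[
\Big(\frac{2\pi d}\eta\Big)^{2d}\sum_{i=0}^{2d}\frac1{i!(2d-i)!}\le\Big(\frac{2\pi e}\eta\Big)^{2d}.
\]
Integrating the interpolation formula against $\nu_{u,x}$ gives a signed measure on $\{t_0,\dots,t_{2d}\}$ that has the same integrals as $\nu_{u,x}$ in degree at most $d$. It has mass zero, and by \eqref{eq:q} its total variation is at most $2$. It is therefore a difference $\mu_{u,x}-\mu_{u+s(x),x}$ of two probability measures on the shared interval. Make this choice once for each short edge. Then \eqref{eq:balance} follows from \eqref{eq:flow}.
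\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cubes}]
We first choose the index set and the coordinates, and then derive a contradiction from the balanced measures.

\paragraph{1. The index set.}
Let $\mathcal A$ be the set of $\FF_2$-linear maps from $\FF_2^D$ to $\FF_q$. For $y\in\FF_2^D$, define $e_y:\mathcal A\to U$ by $e_y(A)=s(Ay)$. It is nonzero, since its first coordinate is $1$. Let $V$ be the $\FF_2$-span of these functions.

By (b), the map $y\mapsto e_y$ is a polynomial of degree at most $k$ in $y$. Its values lie in the span of its coefficients, so $\dim V\le(D+1)^k$. Again by (b), for each $v\in V$ the bits of $v(A)$ are polynomials of degree at most $k$ in the entries of $A$. A nonzero function of degree at most $k$ over $\FF_2$ is nonzero on at least a $2^{-k}$ fraction of its inputs. Hence, for uniform $A$ and distinct $v,v'\in V$,
\begin{equation}\label{eq:rm}
\mathbb P\big(v(A)\ne v'(A)\big)\ge2^{-k}.
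\end{equation}

\paragraph{2. The coordinates.}
For $j\in[M]$, independently choose a uniform $A_j\in\mathcal A$ and a uniform ordered pair $(u_{0j},u_{1j})$ of distinct elements of $U$. We need two properties.
\begin{itemize}
\item[(i)] For all distinct $v,v'\in V$, some $j$ has $(v(A_j),v'(A_j))=(u_{0j},u_{1j})$.
\item[(ii)] For uniform $y\in\FF_2^D$, any $d$ of the variables $A_jy$ are independent and uniform.
\end{itemize}
By \eqref{eq:rm} and \eqref{eq:q}, property (i) fails with probability at most
\[
|V|^2\exp\{-M2^{-k}q^{-2k-2}\}\le2^{2(D+1)^k}\exp\{-2^{-k}q\}\le e^{-2}.
\]
Property (ii) holds if the $d\ell$ rows of any $d$ of the maps $A_j$ are linearly independent. This fails with probability at most $M^d2^{d\ell-D}=1/4$. So we can fix a choice with both properties.

Let $g_j$ and $\mu^j_{u,x}$ be given by Lemma \ref{lem:coord} for the pair $(u_{0j},u_{1j})$. Define
\[
\theta^v=\big(g_j(v(A_j))\big)_{j\in[M]}\qquad(v\in V).
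\]
Property (i) gives the first assertion of the theorem. Since $\log M=O_\eta(d)$ and $D=O_\eta(d^2)$, the bounds on $M$ and on $N_0=|V|$ hold for a suitable $C_1$.

\paragraph{3. No low-degree scores exist.}
For $v\in V$ and $y\in\FF_2^D$, define the probability measure
\[
\mu_{v,y}=\bigotimes_{j=1}^M\mu^j_{v(A_j),\,A_jy},
\]
which is supported on $\theta^v+[-\eta,\eta]^M$. We claim that every trigonometric polynomial $f$ of degree at most $d$ satisfies
\begin{equation}\label{eq:global}
\E_y\int f\,d\mu_{v,y}=\E_y\int f\,d\mu_{v+e_y,y}\qquad(v\in V).
\end{equation}
It suffices to take $f(\theta)=\prod_je^{\ii\alpha_j\theta_j}$ with $|\alpha|\le d$. At most $d$ factors are nonconstant, so by (ii) both sides factor over $j$. Since $(v+e_y)(A_j)=v(A_j)+s(A_jy)$, corresponding factors agree by \eqref{eq:balance}. This proves \eqref{eq:global}.

Suppose that polynomials $(f_v)_{v\in V}$ of degree at most $d$ classify the cubes. Since $e_y\ne0$, we have $f_v>f_{v+e_y}$ on the support of $\mu_{v,y}$. Substituting $v\mapsto v+e_y$ in the second term below and using \eqref{eq:global}, we obtain
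\[
0<\sum_{v\in V}\E_y\int(f_v-f_{v+e_y})\,d\mu_{v,y}
=\sum_{v\in V}\E_y\int f_v\,d(\mu_{v,y}-\mu_{v+e_y,y})=0 .
\]
This contradiction proves the second assertion.
\end{proof}

\end{document}
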